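# Sharp minimax estimation of peripherality in high and infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-weighted sign methods need the peripherality of each observation, which under an elliptical law is a function of its Mahalanobis distance. We determine how well the $n$ distances of an elliptical sample can be estimated when the scatter is unrestricted and $p/n\to\gamma\in(0,\infty]$, functional data included. Up to a common scale, the minimax total squared error of the log squared distances tends to a constant $M(\gamma)$. This constant rises from 2 as $\gamma\downarrow0$, through 4 at $\gamma=1$, to 6 at $\gamma=\infty$. A convex estimator without tuning parameters attains it, provided the centre is known or no observation dominates the sum of inverse squared distances. The lower bound holds even for multivariate $t$ data with known centre and degrees of freedom. The best affine invariant estimator has error $2/(1-\gamma)>M(\gamma)$ for $\gamma<1$, and affine invariant estimators carry no information when $p\ge n$.

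## 1 Introduction

Let $X_1,\dots,X_n$ be observations in $\mathbb R^p$ with centre $\mu$. Each has a *sign* $(X_i-\mu)/|X_i-\mu|$, which gives its direction, and a *peripherality*, which says how far out it lies. Majumdar and Chatterjee [11] multiply the two, taking the peripherality from a data depth. They use the product for location, scatter, principal components and outlier detection, also with high-dimensional and functional data.

Under an elliptical law with scatter $\Sigma$, an affine invariant depth is a function of the Mahalanobis distance [18]. The second ingredient therefore amounts to the numbers
$$r_i^2=p^{-1}(X_i-\mu)^T\Sigma^{-1}(X_i-\mu),\qquad i=1,\dots,n. \tag{1}$$
Since $\Sigma$ is defined only up to a factor, we judge an estimate $\tilde r$ by
$$L(\tilde r)=\min_{c\in\mathbb R}\sum_{i=1}^n(\log\tilde r_i^2-\log r_i^2-c)^2 .$$
This is a sum, so a bounded loss means a typical relative error of order $n^{-1/2}$.

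For $p\ge n$ the task looks hopeless. An unrestricted $\Sigma^{-1}$ cannot be estimated, and affine invariant statistics are constant [8, 16]. We show nevertheless that for $p/n\to\gamma\in(0,\infty]$ the asymptotic minimax loss, in probability, is
$$M(\gamma)=\begin{cases}\dfrac{6-2\gamma}{3-3\gamma+\gamma^2},&0<\gamma\le1,\\[2mm] 6-2/\gamma,&1\le\gamma\le\infty .\end{cases} \tag{2}$$
This holds when $\mu$ is known, and also when it is unknown and $\max_i r_i^{-2}/\sum_i r_i^{-2}\to0$. Thus passing from a small ratio $p/n$ to infinite dimension costs at most a factor of three. The failure of the usual methods at $p=n$ is caused by affine invariance, which is already suboptimal for every $\gamma\in(0,1)$.

The closest earlier results concern the weights in Tyler's M estimate [15]. Zhang, Cheng and Singer [17] prove that they concentrate at rate $\sqrt{\log n/n}$ when the centre is known and $p/n\to\gamma\in(0,1)$. Applied to $n/2$ of the coordinates, their bound also yields this rate for larger $p$, but it gives no constant and no lower bound. Goes, Lerman and Nadler [7] treat regularized weights for finite $\gamma$ under a bound on the normalized scatter. Other work replaces (1) by a diagonal or regularized distance [1, 14], and several depths are known to degenerate in infinite dimension [4]. We give up affine invariance for invariance under triangular matrices, an idea taken from the minimax Gaussian covariance estimate of James and Stein [9].

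**Model.** Let $n\ge3$ and $2\le p\le\infty$. We observe
$$X_i=\mu+r_i s_i^{-1/2}G_i,\qquad G_i\overset{iid}\sim N(0,\Sigma),\qquad s_i=p^{-1}G_i^T\Sigma^{-1}G_i, \tag{3}$$
where $\Sigma$ is positive definite and the $r_i>0$ are arbitrary constants. Conditionally on the distances (1), every elliptical sample with no atom at the centre has this form. No moments are assumed.

For $p=\infty$ the sample space is $\ell_2$, the operator $\Sigma$ is injective and of trace class, and $s_i=1$. Elliptical laws of infinite rank are scale mixtures of this kind [2]. By the law of large numbers, $r_i^2$ is then the limit of (1) computed from the first $k$ coordinates, as $k\to\infty$.

We put
$$\eta=\max_i r_i^{-2}\Big/\sum_i r_i^{-2}\quad\text{if $\mu$ is unknown},\qquad \eta=0\quad\text{if $\mu$ is known}.$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Pi=I_n-\mathbf 1\mathbf 1^T/n$. Functions act on vectors coordinatewise.

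## 2 A nested M estimate of peripherality

### 2.1 Formulation

Let $m=\min(p,n-1)$, and let $X_{[k]}$ be the first $k$ columns of the $n\times p$ data matrix. If $\mu$ is known, subtract it and put $A_k=X_{[k]}$. Otherwise put $A_k=(\mathbf 1,X_{[k]})$, adding a constant coordinate as in [10]. Let $k'\in\{k,k+1\}$ be the number of columns of $A_k$. For $\theta\in\mathbb R^n$ with mean $\bar\theta$, define
$$F(\theta)=\sum_{k=1}^m\alpha_k\left\{\log\det\big(A_k^T\operatorname{Diag}(e^\theta)A_k\big)-k'\bar\theta\right\}, \tag{4}$$
with the *nested coefficients*
$$\alpha_1=\dots=\alpha_{m-1}=1,\qquad \alpha_m=(n-m+1)/2 .$$
Let $\hat\theta$ minimize $F$. The estimate is $\hat r_i^2=1/\hat w_i$, where $\hat w_i=e^{\hat\theta_i}$.

For comparison, when $p\le n-2$ we also use the *affine coefficients*: $\alpha_p=n/2$, and $\alpha_k=0$ for $k<p$. These give Tyler's estimate if $\mu$ is known, in the dual form of [17], and the Cauchy M estimate of [10] otherwise.

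### 2.2 Calculation

Let $P_k(\theta)$ be the orthogonal projection onto the column space of $\operatorname{Diag}(e^{\theta/2})A_k$. Define the pooled leverages $\ell_i=\sum_k\alpha_kP_k(\theta)_{ii}$, with mean $\bar\ell$. Then $\nabla F=\Pi\ell$, so the estimate makes all pooled leverages equal. One QR decomposition gives all the $\ell_i$.

**Proposition 2.1.** *Under (3), for either set of coefficients, $F$ almost surely has a minimizer, unique up to adding a constant. From any positive start, the iteration $w_i\leftarrow w_i\bar\ell/\ell_i$ converges to $\hat w$ up to scale.*

To interpret the solution, put
$$\hat\mu=\frac{\sum_i\hat w_iX_i}{\sum_i\hat w_i},\qquad \hat\Sigma=\frac1n\sum_i\hat w_i(X_i-\hat\mu)(X_i-\hat\mu)^T. \tag{5}$$
Let $d_k(x)$ be the Mahalanobis distance of $x$ for $(\hat\mu,\hat\Sigma)$ in the first $k$ coordinates. For unknown $\mu$, the leverage equations say that $\hat r_i=\hat r(X_i)$, where
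$$\hat r(x)^2=\frac{\sum_k\alpha_k\{d_k(x)^2+n/\sum_j\hat w_j\}}{\sum_k\alpha_k(k+1)} .$$
This function is nondecreasing along rays from $\hat\mu$, as a peripherality function should be. It depends on the order of the coordinates, and all results below hold for any fixed order.

## 3 The minimax problem

### 3.1 Accuracy of the estimate

**Theorem 3.1.** *Assume (3) and use the nested coefficients.*

*(a) For each $\gamma_0>0$ there is a constant $C$ such that, if $p\ge\gamma_0n$, $n\ge C$ and $\eta\le1/C$, then with probability at least $1-n^{-2}$,*
$$\min_c\max_i|\log\hat r_i^2-\log r_i^2-c|\le C\big(\eta+\sqrt{\log n/n}\big).$$

*(b) If $p/n\to\gamma\in(0,\infty]$ and $\eta\to0$, then $L(\hat r)\to M(\gamma)$ in probability. The sequence of parameters $(\mu,\Sigma,r)$ is otherwise arbitrary.*

When $\mu$ is known, the law of $\Pi(\log\hat r^2-\log r^2)$ depends only on $(n,p)$. Exact simultaneous confidence intervals for the ratios $r_i/r_j$ can then be obtained from its quantiles.

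### 3.2 A matching lower bound

**Theorem 3.2.** *Fix $\nu>0$. Let $X_i=R_iG_i$, where the $\nu/R_i^2$ are i.i.d. $\chi^2_\nu$ and independent of the $G_i$. If $p/n\to\gamma\in(0,\infty]$, then for every sequence of estimators $\tilde r$ and every $x<M(\gamma)$,*
$$\inf_\Sigma\ \mathbb P_\Sigma\{L(\tilde r)\le x\}\to0 .$$

Here the data are multivariate $t_\nu$, with $r_i^2=R_i^2s_i$, and the estimator may use $\nu$ and $\mu=0$. In this model $\max_i r_i^{-2}/\sum_i r_i^{-2}\to0$ in probability, so Theorem 3.1(b) applies conditionally on $r$. Hence, in the worst case over $\Sigma$, knowing the centre and the radial law brings no first-order gain.

Some spread in the radii is needed for such a bound. For Gaussian data, a constant guess has loss tending to $2/\gamma$.

### 3.3 ARE calculations

Call an estimator *invariant* if it is unchanged when an invertible linear map is applied to all observations. This includes all affine invariant estimators.

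**Theorem 3.3.** *(a) Let $p/n\to\gamma\in(0,1)$. Under (3) with $\eta\to0$, the estimate with affine coefficients has loss tending to $2/(1-\gamma)$ in probability. In the $t_\nu$ model, every sequence of invariant estimators satisfies $\mathbb P_\Sigma\{L\le x\}\to0$ for all $x<2/(1-\gamma)$ and all $\Sigma$.*

*(b) If $p\ge n$, then in the $t_\nu$ model every sequence of invariant estimators has $L\ge c_\nu n$ with probability tending to one, for a constant $c_\nu>0$.*

For $\gamma<1$, the ratio of the two limiting losses is
$$ARE=1+\frac{\gamma}{(1-\gamma)(3-\gamma)}.$$

| $\gamma$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 2 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Minimax loss | 2.14 | 2.38 | 2.86 | 3.43 | 3.78 | 5 | 6 |
| Best invariant loss | 2.22 | 2.67 | 4 | 8 | 20 | $\infty$ | $\infty$ |
| ARE | 1.04 | 1.12 | 1.40 | 2.33 | 5.29 | $\infty$ | $\infty$ |

Table 1: Limiting losses, and efficiency of the nested estimate relative to the best invariant one.

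## 4 Depth ranks and outliers

Theorem 3.1(a) recovers the centre-outward ranking of the sample. Suppose that $p\ge\gamma_0n$, that the $\log r_i^2$ are i.i.d. with a uniformly bounded density, and that $\eta\to0$ in probability. Two observations can be misordered only if their values of $\log r^2$ are within twice the error bound. By the Dvoretzky–Kiefer–Wolfowitz inequality, all ranks divided by $n$ are therefore correct to within $O_P(\eta+\sqrt{\log n/n})$.

With arbitrary outliers, $F$ may have no minimizer, but the pooled leverages remain defined. Call $\theta$ *balanced* if
$$\|\Pi\ell(\theta)\|_1\le\inf_{\theta'}\|\Pi\ell(\theta')\|_1+n .$$
Balanced vectors always exist, and any solution of the leverage equations is balanced.

**Theorem 4.1.** *Assume (3) with $p\ge\gamma_0n$ and any radii, and use the nested coefficients. There is $C=C(\gamma_0)$ such that for $n\ge C$ the following holds with probability at least $1-n^{-2}$. Replace any $N\ge0$ observations by arbitrary points, let $\theta$ be balanced for the new data, and put $\tilde r^2=e^{-\theta}$. Then for some $c\in\mathbb R$ and all $x\in(0,1]$,*
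$$\#\left\{i:|\log\tilde r_i^2-\log r_i^2-c|>x+C\sqrt{\log n/n}\right\}\le C(N+1)/x .$$

So, at any fixed accuracy, each outlier spoils only a bounded number of the estimates, whatever the dimension. The theorem protects the regular observations. It does not promise to flag every outlier, since for $p\ge n$ an anomaly may lie in coordinates that (4) does not use.

## 5 The robust location problem, and a plug-in estimator of $\Sigma$

Consider the scale mixture $X_i=\mu+R_iG_i$, with fixed unknown $R_i>0$ and unknown $\mu$. Put $J=\sum_iR_i^{-2}$ and, in this section, $\eta=\max_iR_i^{-2}/J$.

An oracle who knew the $R_i$ would use (5) with weights $R_i^{-2}$. Call the result $(\mu^*,\Sigma^*)$. Then $\mu^*\sim N(\mu,\Sigma/J)$, and $n\Sigma^*$ is Wishart with $n-1$ degrees of freedom. Weights based on Euclidean norms, as in [6], imitate the oracle when $|G_i|$ is nearly constant, which fails for functional data with a fixed $\Sigma$. The nested weights need no such condition.

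**Theorem 5.1.** *For each $\gamma_0>0$ there is $C$ such that, if $p\ge\gamma_0n$, $n\ge C$ and $\eta\le1/C$, there is an event $\mathcal E$ of probability at least $1-n^{-2}$ with the following properties.*

*(a) For every vector $u$,*
$$\mathbb E\big[\{u^T(\hat\mu-\mu^*)\}^2\,\mathbb 1_{\mathcal E}\big]\le C(\eta+n^{-1/2}\log^2n)\operatorname{Var}(u^T\mu^*).$$

*(b) On $\mathcal E$ there is $c>0$ with $e^{-\rho}\Sigma^*\preceq c\hat\Sigma\preceq e^{\rho}\Sigma^*$, where $\rho=C(\eta+\sqrt{\log n/n})$.*

For example, take functional data with fixed $\Sigma$ and i.i.d. $R_i$, independent of the $G_i$, with $\mathbb ER^{-2}<\infty$. Then $\eta\to0$ almost surely. Summing (a) over a basis gives
$$\sqrt n(\hat\mu-\mu)\rightsquigarrow N(0,\Sigma/\mathbb ER^{-2}),$$
which is the limit law of the oracle.

## 6 Proofs

*Proof of Proposition 2.1.* No $X_i$ charges an affine hyperplane, so almost surely all maximal minors $\det A_{k,S}$ are nonzero. By the Cauchy–Binet formula, the $k$th brace in (4) equals
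$$\log\sum_{|S|=k'}(\det A_{k,S})^2\exp\sum_{i\in S}(\theta_i-\bar\theta).$$
This is convex and bounded below. If $k'<n$, it is strictly convex and coercive on $\mathbf 1^\perp$. At least one such term has $\alpha_k>0$, which gives existence and uniqueness.

Since $\log\det$ is concave,
$$F(\log w')-F(\log w)\le\sum_i\{\ell_i(w_i'/w_i-1)-\bar\ell\log(w_i'/w_i)\}.$$
For the stated update, the right side is $\bar\ell\sum_i\log(\ell_i/\bar\ell)\le0$. These terms tend to zero because $F$ is bounded below. As $\bar\ell$ is a constant, it follows that $\Pi\ell\to0$. Modulo constants, the iterates stay in a compact level set, so they converge. □

The remaining proofs use four lemmas. The first two apply to any criterion of the form (4) with full-rank matrices, $\alpha_k\ge0$ and $\sum\alpha_k\le n$. Both sets of coefficients satisfy these bounds. Write $g(t)$ and $H(t)$ for the gradient and Hessian.

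**Lemma 6.1.** *For $V=\operatorname{Diag}(v)$,*
$$v^TH(t)v=\sum_k\alpha_k\|(I-P_k(t))VP_k(t)\|_F^2=\tfrac12\sum_{k,i,j}\alpha_kP_k(t)_{ij}^2(v_i-v_j)^2. \tag{6}$$
*Moreover $\|H(t)\|\le n$ and $\|P_k(t)-P_k(0)\|\le\|t\|_\infty$. With $\omega=\max_i u_i-\min_i u_i$,*
$$e^{-\omega}H(t)\preceq H(t+u)\preceq e^{\omega}H(t). \tag{7}$$

*Proof.* The derivative of $P=P_k(t)$ in direction $v$ is $\frac12\{(I-P)VP+PV(I-P)\}$. This gives everything except (7).

Let $\mathcal V$ be the column space of $A_k$. Then $\|(I-P)VP\|_F$ is the Hilbert–Schmidt norm of $x\mapsto Vx$ as a map $\mathcal V\to\mathbb R^n/\mathcal V$, where both norms are induced by $\sum_ie^{t_i}x_i^2$. Passing to $t+u$ multiplies squared norms in both spaces by factors between $e^{\min u}$ and $e^{\max u}$. This proves (7). □

**Lemma 6.2.** *Let $c_0>0$. There is $C=C(c_0)$ with the following property. Suppose that $h\ge c_0n$, $\delta\le\epsilon\le1/C$, and*
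$$\max_{k,i,j}|\{P_k(0)-(k'/n)I\}_{ij}|\le\delta,\qquad \|H(0)-h\Pi\|\le\epsilon n,\qquad |g(0)|\le2n .$$
*Then the minimizer $\hat t\in\mathbf 1^\perp$ satisfies $|\hat t+g(0)/h|\le C\epsilon$ and $\|\hat t\|_\infty\le C\delta$.*

*Proof.* By (7), for $\|t\|_\infty\le1$,
$$\|H(t)-h\Pi\|\le Cn(\epsilon+\|t\|_\infty),\qquad H(t)\succeq (n/C)\Pi .$$
Put $u=-g(0)/h$, so that $\|u\|_\infty\le C\delta$ and $|u|\le C$. Then
$$|g(u)|=\Big|\int_0^1\{H(yu)-h\Pi\}u\,dy\Big|\le C\epsilon n .$$
Strong convexity on the ball of radius $1/2$ about $u$ in $\mathbf 1^\perp$ gives $|\hat t-u|\le C\epsilon$. In particular $|\hat t|\le C$ and $\rho:=\|\hat t\|_\infty\le C\epsilon$.

Let $\bar H=\int_0^1H(y\hat t)\,dy$. Then $\bar H\hat t=-g(0)$ and $\bar H_{ii}\ge n/C$. For $0\le y\le1$, Lemma 6.1 gives
$$\sum_{j\ne i}P_k(y\hat t)_{ij}^2|\hat t_j|\le2\delta\sum_j|P_k(0)_{ij}\hat t_j|+2\rho^3\le2\delta|\hat t|+2\rho^3 .$$
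The $i$th equation therefore yields $|\hat t_i|\le C(\delta+\rho^3)$. Since $\rho$ is small, $\rho\le C\delta$. □

**Standardization.** Put $R_i=r_is_i^{-1/2}$ and $D=\operatorname{Diag}(R)$. Write $\Sigma=U^TU$, with $U$ upper triangular with positive diagonal. The centred data matrix is $DZU$, where $Z$ is standard Gaussian and $ps_i$ is the squared length of its $i$th row. For $p=\infty$ we do this with the first $n$ coordinates, keep $s_i=1$, and read $1/p$ as $0$.

Replacing $A_k$ by $D^{-1}A_k$ amounts to using the variable $t=\theta+\log R^2$. For known $\mu$, the column spaces become those of $Z_{[k]}$. From now on $P_k(t)$, $g(t)$ and $H(t)$ refer to these spaces, and a missing argument means $t=0$. For both known and unknown $\mu$, the loss is $L(\hat r)=|E|^2$, where
$$E=\Pi(\log r^2-\log\hat r^2)=\Pi(\hat t+\log s). \tag{8}$$

Let $q=\min(p,n)$, and write $Z=Q^\circ T$, where $Q^\circ$ has $q$ orthonormal columns. We use the QR decomposition for nested coefficients and the polar decomposition for affine ones. In both cases $Q^\circ$ is uniform and independent of $T$ [13]. Let $Q$ be the corresponding orthonormal factor of $DZ$, and put $\zeta=s-\mathbf 1$.

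**Lemma 6.3.** *(a) For fixed $D=\operatorname{Diag}(e^{-\theta/2})$, the density of $Q$ with respect to the uniform law is $e^{-F_Q(\theta)}$, where $F_Q$ is (4) with $A_k=Q_{[k]}$.*

*(b) Let $p<\infty$. Let $u$ be a unit vector that depends only on $Q^\circ$ and on variables independent of $Z$. Then*
$$\mathbb E\{u^T(\zeta-2g/p)\}^2\le4(n+p)/p^2 .$$

*Proof.* (a) In the affine case this is the matrix angular central Gaussian density [5].

In the nested case put $W=D^{-2}$. The matrix $Y=DZ_{[q]}$ has density proportional to $(\det W)^{q/2}\exp(-\frac12\operatorname{tr}Y^TWY)$. For the QR decomposition $Y=QS$ we have $dY\propto\prod_jS_{jj}^{n-j}\,dS\,dQ$ [13]. Write $Q^TWQ=B^TB$ with $B$ upper triangular. The substitution $S\mapsto BS$ has Jacobian $\prod_jB_{jj}^{q-j+1}$, so integrating out $S$ leaves
$$(\det W)^{q/2}\prod_{j\le q}B_{jj}^{-(n+q+1-2j)} .$$
This equals $e^{-F_Q(\theta)}$, because $\prod_{j\le k}B_{jj}^2=\det(Q_{[k]}^TWQ_{[k]})$.

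(b) In the nested case, the entries of $T$ on and above the diagonal are independent, with $T_{jj}\sim\chi_{n-j+1}$ and the others standard normal. Hence $\mathbb ETT^T=\operatorname{Diag}(n+p+1-2j)_{j\le q}$. In the affine case, $TT^T$ is Wishart and $\mathbb ETT^T=nI_p$. In both cases,
$$\mathbb E(ZZ^T\mid Q^\circ)=2\sum_k\alpha_kP_k+(p-m)I .$$
Also $\sum_kk\alpha_k=mn/2$. Therefore $\mathbb E(\zeta\mid Q^\circ)=2g/p$.

Given $Q^\circ$ and $u$, the variable $pu^T\zeta$ equals $\operatorname{tr}(KTT^T)$ plus a constant, where $K=Q^{\circ T}\operatorname{Diag}(u)Q^\circ$ has $\|K\|_F\le1$. In the affine case its variance is $2n\|K\|_F^2$. In the nested case the Gaussian Poincaré inequality, which $\chi$ variables inherit, bounds the variance by $4\mathbb E\|KT\|_F^2\le4(n+p)$. □

Since $(P_k)_{11}\sim\operatorname{Beta}(k/2,(n-k)/2)$ and $H\mathbf 1=0$, exchangeability gives
$$\mathbb EH=h\Pi,\qquad h=\frac{\sum_k\alpha_kk(n-k)}{(n-1)(n+2)}\le\frac n4 .$$
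Summing,
$$\frac hn=\begin{cases}\frac16\{1-(1-m/n)^3\}+O(1/n)&\text{(nested)},\\[1mm] \frac12(p/n)(1-p/n)+O(1/n)&\text{(affine)}.\end{cases} \tag{9}$$
Differentiating $\int e^{-F_Q(\theta)}dQ=1$ twice at $\theta=0$ gives $\mathbb E|g|^2=(n-1)h$.

Below, $C$ may change from line to line. It depends only on $\gamma_0$, on $1-\gamma$ in the affine case, and on $\nu$ in the $t_\nu$ model. By (9), $h\ge n/C$ for large $n$.

**Lemma 6.4.** *Fix a unit vector $a^\circ\in\mathbb R^n$. For $n\ge C$ and $\delta_0=C\sqrt{\log n/n}$, the following hold on an event $\mathcal E$ of probability at least $1-n^{-2}$:*

1. *$\|\zeta\|_\infty\le\delta_0$, and $|x^T(P_k-\frac knI)y|\le\delta_0$ for all $k$ and all $x,y$ among $a^\circ$ and the coordinate vectors;*
2. *$\big||g|-\sqrt{(n-1)h}\big|\le n\delta_0$;*
3. *$\|H-h\Pi\|\le Cn^{3/4}\log n$.*

*Proof.* The bound on $\zeta$ is a chi-square tail bound. Represent $P_k$ as the projection onto the first $k$ columns of a uniform $O\in SO(n)$. If $\phi(O)$ is $\Lambda$-Lipschitz in Frobenius norm, then [12, Theorem 5.17]
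$$\mathbb P(|\phi-\mathbb E\phi|\ge x)\le2\exp\{-(n-2)x^2/(24\Lambda^2)\}. \tag{10}$$
The function $x^TP_ky$ is 2-Lipschitz, which gives part 1. The function $|g|$ is $2n$-Lipschitz, so its variance is $O(n)$, and part 2 follows.

Put $\Delta=H-h\Pi$. By part 1 and (6), its diagonal entries are $O(n\delta_0)$ and its other entries are $O(\log n)$. So each column has length at most $C\sqrt n\log n$.

Let $\mathcal K=\{v:|v|\le1,\ \|v\|_\infty\le n^{-1/4}\}$. By (6),
$$v^THv=\sum_{i<j}c_{ij}(O^TVO)_{ij}^2,\qquad c_{ij}=\sum_{i\le k<j}\alpha_k\in[0,n].$$
For $v\in\mathcal K$ this is $4n^{3/4}$-Lipschitz in $O$. Apply (10) on a $1/n$-net of $\mathcal K$ with at most $(3n)^n$ points, and use $\|\Delta\|\le n$. This gives $\sup_{\mathcal K}|v^T\Delta v|\le Cn^{3/4}\sqrt{\log n}$.

Write a general unit vector as $v=v'+v''$, where $v''$ keeps the coordinates exceeding $n^{-1/4}$ in absolute value. Then $v'\in\mathcal K$ and $\|v''\|_1\le n^{1/4}$. Hence
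$$|v^T\Delta v-v'^T\Delta v'|\le2|\Delta v''|\le Cn^{3/4}\log n. \qquad\square$$

*Proof of Theorem 3.1.* We treat both sets of coefficients. We first show that on $\mathcal E$,
$$\|\hat t\|_\infty\le C(\eta+\delta_0),\qquad |\hat t+g/h|\le C(\sqrt\eta+n^{-1/4}\log n). \tag{11}$$
For known $\mu$ this follows from Lemmas 6.2 and 6.4.

For unknown $\mu$, take $a^\circ$ proportional to $(1/r_i)$, so that $\|a^\circ\|_\infty^2=\eta$. Put $a_i=\sqrt{s_i}\,a_i^\circ$. Then $a$ is proportional to $D^{-1}\mathbf 1$, and $|a-a^\circ|\le\delta_0$. The projections at $t=0$ become
$$P_k'=P_k+\xi_k\xi_k^T,\qquad \xi_k=(I-P_k)a/|(I-P_k)a| .$$
With $\sigma=1-k/n$, Lemma 6.4 gives
$$|\{(I-P_k)a\}_i|\le\sigma\sqrt\eta+2\delta_0,\qquad |(I-P_k)a|^2\ge\sigma-3\delta_0 .$$
If $\sigma\ge6\delta_0$, it follows that $\xi_{ki}^2\le4\eta+3\delta_0$. Otherwise $\xi_{ki}^2\le(I-P_k)_{ii}\le7\delta_0$. So for $\delta=C(\eta+\delta_0)$ we have $\xi_{ki}^2\le\delta$, and the first condition of Lemma 6.2 holds.

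The new gradient at zero is $g+\Pi b$, where $b_i=\sum_k\alpha_k\xi_{ki}^2$. Here
$$|b|^2\le\|b\|_\infty\|b\|_1\le n^2\delta .$$
For the new Hessian $H'$, Minkowski's inequality in the last expression of (6) gives
$$\big|(v^TH'v)^{1/2}-(v^THv)^{1/2}\big|\le\Big(\sum_k\alpha_k|V\xi_k|^2\Big)^{1/2}\le\sqrt{n\delta}\,|v| .$$
Thus $\|H'-H\|\le2n\sqrt\delta$, and Lemma 6.2 proves (11). Part (a) follows from (8) and (11).

For (b), moments of chi-square variables give $|\zeta|^2\to2/\gamma$ and $|\Pi\log s-\zeta|\to0$ in probability. Hence, in Euclidean norm,
$$E=\zeta-g/h+o_P(1). \tag{12}$$
By Lemma 6.4, $|g|^2/(nh)\to1$ in probability. Lemma 6.3(b) with $u=g/|g|$ gives
$$\zeta^Tg/h=2|g|^2/(ph)+o_P(1)=2/\gamma+o_P(1),$$
which is trivially true for $p=\infty$. Therefore
$$|E|^2=n/h-2/\gamma+o_P(1). \tag{13}$$
For nested coefficients, (9) shows that the limit is $6/\{1-(1-\gamma)_+^3\}-2/\gamma$, which equals $M(\gamma)$. □

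*Proof of Theorem 3.2.* Now $\theta=-\log R^2$ is random and independent of $Z$. Its density is proportional to $\exp\{-\frac\nu2\sum_i(e^{\theta_i}-\theta_i)\}$. The target $r$ is a function of $(\theta,Z)$.

*Step 1: a prior under which the data reveal only $Q$.* This is the Hunt–Stein argument. First let $p<\infty$. The group of upper triangular $p\times p$ matrices with positive diagonal is solvable, hence amenable. By Reiter's condition [3], for each compact subset and each $\epsilon>0$ there is a random element $U$ such that $\tau U$ is within $\epsilon$ of $U$ in total variation for all $\tau$ in that subset.

Write $DZ=Q(I_q,0)\tau$ with $\tau$ in the group. For $p>n$, this is done by completing the triangular factor with rows of the identity. Take a compact set containing $\tau$ with probability at least $1-1/n$, and take $\epsilon=1/n$. Draw the resulting $U$ independently of $(\theta,Z)$, and put $\Sigma=U^TU$. The data matrix is $X=Q(I_q,0)\tau U$. So the joint law of $(\theta,Z,X)$ is within $2/n$ of that of $(\theta,Z,Q(I_q,0)U)$.

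For $p=\infty$, use this prior for the first $n$ coordinates. For $j>n$, let the $j$th column of the data be
$$2^{-j}(X_{[n]}\beta_j+\epsilon_jDz_j)=2^{-j}X_{[n]}(\beta_j+\epsilon_jX_{[n]}^{-1}Dz_j).$$
Here the $z_j$ are new standard Gaussian columns, the $\beta_j\sim N(0,I_n)$ are independent prior variables, and $0<\epsilon_j\le1$. Almost surely this defines an injective $\Sigma$ of trace class. By dominated convergence we can choose $\epsilon_j$ so small that deleting the shift of $\beta_j$ costs at most $2^{-j}/n$ in total variation, jointly with $(\theta,Z,U)$.

In both cases, at a total cost of $3/n$ in probability, we may assume that $\tilde r$ is a function of $Q$ and of variables independent of $(\theta,Z)$.

*Step 2: no such estimator can reduce the error.* Let $\hat r$ be the estimate for known centre. It is a function of $Q$. Its error $E$ depends only on $Z$, so (12) and (13) hold. Put $v=\Pi(\log\hat r^2-\log\tilde r^2)$ and $u=v/|v|$, taking a fixed unit vector if $v=0$. Then
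$$L(\tilde r)=|E+v|^2\ge|E|^2-(u^TE)^2. \tag{14}$$

By Lemma 6.3(a), the conditional density of $\theta$ given $Q$ and the auxiliary variables is proportional to $e^{-\Phi}$, where
$$\Phi(\theta)=F_Q(\theta)+\frac\nu2\sum_i(e^{\theta_i}-\theta_i).$$
Under this conditioning $u$ is fixed. The function $F_Q$ is bounded below and has bounded first and second derivatives. We may therefore integrate by parts, which gives
$$\mathbb E(u^T\nabla\Phi)^2=\mathbb E\,u^T\nabla^2\Phi\,u\le n+\frac\nu2\,\mathbb E\sum_ie^{\theta_i}\le Cn .$$
At the true $\theta$ we have $\nabla\Phi=g+\frac\nu2(e^\theta-\mathbf 1)$, and $\mathbb E|e^\theta-\mathbf 1|^2=2n/\nu$. Hence $u^Tg=O_P(\sqrt n)$.

Also, $Q$ is a function of $(\theta,Q^\circ)$, so Lemma 6.3(b) applies to $u$. By (12),
$$u^TE=u^T(\zeta-2g/p)+(2/p-1/h)\,u^Tg+o_P(1)=o_P(1).$$
Now (13) and (14) give $L(\tilde r)\ge M(\gamma)-o_P(1)$ under the prior. Since an infimum over $\Sigma$ is at most a prior average, the theorem follows. □

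*Proof of Theorem 3.3.* (a) For affine coefficients, (9) and (13) give the limit
$$\frac2{\gamma(1-\gamma)}-\frac2\gamma=\frac2{1-\gamma}.$$
An invariant estimator depends only on the column space of $DZ$. This space is a function of $(\theta,Q^\circ)$, and by Lemma 6.3(a) its likelihood is $e^{-F_Q}$ with affine coefficients. Step 2 above applies with this space in place of $Q$, and no prior on $\Sigma$ is needed.

(b) Any two linearly independent $n$-tuples are related by an invertible linear map, so the estimator is almost surely constant. Given $s$, its loss is $|\Pi\theta+v|^2$ for a fixed $v\perp\mathbf 1$. As in (14), this is at least $|\Pi\theta|^2-O_P(1)=n\operatorname{Var}(\theta_1)\{1+o_P(1)\}$. □

*Proof of Theorem 4.1.* Work on $\mathcal E$. Let $t^\circ$ be the minimizer for the clean data with known centre. Then $g(t^\circ)=0$ and $\|t^\circ\|_\infty\le C\delta_0$. By (7), $H(t)\succeq(n/C)\Pi$ whenever $\|t-t^\circ\|_\infty\le1$.

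For the altered data, $D^{-1}A_k$ differs from $(ZU)_{[k]}$, padded with a zero column if $\mu$ is unknown, by a matrix of rank at most $N+1$. The two column spaces thus share a subspace of codimension at most $N+1$ in each. This remains true after rescaling rows, so the two projections differ by at most $2(N+1)$ in trace norm. Consequently, in the standardized variable,
$$\|\Pi\ell(t)-g(t)\|_1\le4(N+1)n\quad\text{for all }t .$$
Apply this at $t^\circ$ and then at the balanced vector $t$. The result is $\|g(t)\|_1\le9(N+1)n$.

Add a constant to $t$ so that $d=t-t^\circ$ has median zero, and put $\phi=\min(d_+,x)$. Both $\phi_i$ and $d_i-\phi_i$ are nondecreasing functions of $d_i$. The bilinear version of (6) therefore gives $\phi^TH(\cdot)(d-\phi)\ge0$ at every point. Integrating along two segments,
$$\phi^Tg(t^\circ+d)\ge\phi^Tg(t^\circ+\phi)\ge(n/C)|\Pi\phi|^2 .$$
Since $\phi$ vanishes on at least half the coordinates, $|\Pi\phi|^2\ge|\phi|^2/2$. Hence
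$$nx^2\,\#\{i:d_i\ge x\}\le Cx\|g(t)\|_1\le Cx(N+1)n .$$
The choice $\phi=-\min(d_-,x)$ bounds $\#\{i:d_i\le-x\}$ in the same way. Finally, up to a constant, $\log r^2-\log\tilde r^2=d+t^\circ+\log s$, and $\|t^\circ+\log s\|_\infty\le C\delta_0$. □

*Proof of Theorem 5.1.* The proof of (11) applies with $a_i=a_i^\circ=R_i^{-1}J^{-1/2}$. Up to scale, $\hat w_i=e^{\hat t_i}R_i^{-2}$. Part (b) follows from (11), because
$$nu^T\hat\Sigma u=\min_b\sum_i\hat w_i(u^TX_i-b)^2 .$$

For (a), normalize $u^T\Sigma u=1$ and put $y_i=u^TG_i$. Then $\sqrt J\,u^T(\mu^*-\mu)=a^Ty$, while
$$\sqrt J\,u^T(\hat\mu-\mu)=\sum_ie^{\hat t_i}a_iy_i\Big/\sum_ie^{\hat t_i}a_i^2 .$$
Let $\epsilon=\sqrt\eta+n^{-1/4}\log n$. On $\mathcal E$, (11) shows that the denominator is $1+O(\epsilon)$ and that $|e^{\hat t}-\mathbf 1+g/h|\le C\epsilon$. Hence
$$\sqrt J\,|u^T(\hat\mu-\mu^*)|\le C\epsilon|a^Ty|+C\epsilon\Big(\sum_ia_i^2y_i^2\Big)^{1/2}+\frac Cn\Big|\sum_ig_ia_iy_i\Big| .$$
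The first two terms have second moments at most $C\epsilon^2$.

Replacing one $G_i$ by $-G_i$ preserves the joint law, leaves $g$ unchanged, and changes the sign of $y_i$. So the cross terms vanish in the second moment of the last sum, taken over the event $\{\|g\|_\infty\le n\delta_0\}\supseteq\mathcal E$. The last term thus contributes at most $C\delta_0^2\le C\epsilon^2$. □
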